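\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\asm}[1]{\textnormal{(#1)}}
\newcommand{\leb}{\mu_{\mathrm{Leb}}}
\DeclareMathOperator{\clip}{clip}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Weight Thresholds for Premature Convergence of the Continuous Time
Trajectories of Isotropic Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \textit{ES-IGO-flow} models an evolution strategy with isotropic Gaussian
mutations, an infinite population and vanishing learning rates. Its only
parameter is a weight function $w$ on quantiles. Akimoto, Auger and Hansen
considered non-increasing Lipschitz weights under which the variance grows on
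linear functions. They showed that the flow converges globally on convex
quadratics and does not collapse onto a non-critical point of a $\mathcal C^2$
function with null level sets.

We determine how far these statements can be improved by the choice of $w$.
We replace Lipschitz continuity by integrability, and consider continuous
coercive objectives with null level sets in dimension at least two. The flow
converges globally on all convex functions with a unique minimizer, smooth or
not, if and only if $\int w\ln w=\infty$. For every other weight there is a
norm on which almost every trajectory converges to a non-optimal point. Two
further thresholds, exact up to their cases of equality, decide whether the
flow can collapse only onto local minimizers, on polynomials that have
finitely many, and only onto global minimizers, on all objectives. The
positive results require unbounded weights, and no weight yields global
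convergence on all smooth multimodal functions.
\end{abstract}

\section{Introduction}

Evolution Strategies (ESs) minimize a function by sampling from a Gaussian
distribution and moving its mean and variance towards the best ranked samples.
They must shrink the variance in order to locate a minimizer precisely, and
their typical failure is to shrink it at the wrong place. The weights given to
the ranks are the designer's main control over this behavior. It is therefore
natural to ask which kinds of premature convergence a single choice of weights
can rule out on a whole class of functions.

Information-Geometric Optimization (IGO) \cite{igo} gives this question a
precise form. For isotropic Gaussian distributions it yields an ordinary
differential equation (ODE) for the mean and the variance, whose solutions
form the ES-IGO-flow. The ODE depends on a non-increasing weight function $w$
of the quantile of a sample. Akimoto, Auger and Hansen \cite{aah} assume that
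$w$ is Lipschitz continuous and that the variance grows at a rate $\alpha>0$
on linear functions. They obtain global convergence on convex quadratics. On
$\mathcal C^2$ functions with null level sets they obtain local convergence to
nondegenerate local minimizers, and they show that the search distribution
never collapses onto a non-critical point.

The flow and its full-covariance version have been analyzed further on
quadratics \cite{glas12,beyer14}. In discrete time there are convergence
results by an ODE method \cite{aah22}, on quadratics \cite{kimura}, on smooth
scaling-invariant functions \cite{toure} and near nondegenerate local
minimizers \cite{gissler}. On the negative side, sharp ridges are a classical
obstacle for ESs \cite{beyer01}, and Glasmachers \cite{glas20} examines ridges
and degenerate saddle points as obstacles for the $(1+1)$-ES. The shapes of
our first two counterexamples come from these works. Fornasier et al.\
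\cite{fornasier} prove global convergence results for related schemes on
multimodal functions. They use a non-vanishing variance and Gibbs weights
whose temperature is chosen for the problem. To our knowledge, no rank-based
weight was known to make the flow converge on all nonsmooth convex functions
with a unique minimizer, and none of the thresholds below was known.

In this paper we let $w\geq0$ be any non-increasing function with $\int w=1$
and $\alpha>0$. The dimension is $d\geq2$, and objectives are continuous and
coercive with null level sets. Let $G(s)=\int_0^{e^{-s}}w$ be the total weight
of the best fraction $e^{-s}$ of the samples, and put
\begin{equation}\label{eq:indices}
\beta=\lim_{N\to\infty}\limsup_{T\to\infty}\int_{N\ln T}^{T}G(s)\,\rmd s\ ,
\qquad \kappa=\limsup_{s\to\infty}\,sG(s)\enspace.
\end{equation}
Let $2\Gamma/d$ be the rate at which the variance decays when the mean is at
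the optimum of the sphere function. We prove the following.
\begin{center}
\begin{tabular}{p{6.4cm}@{\quad}c@{\quad}c}
\hline
Property of the flow & holds if & fails if\\
\hline
It converges globally on every convex function with a unique minimizer
 & $\alpha=\infty$ & $\alpha<\infty$\\[2pt]
On every polynomial with finitely many local minimizers, it can collapse only
onto these & $\beta>\Gamma$ & $\beta<\Gamma$\\[2pt]
On every objective, it can collapse only onto global minimizers
 & $\kappa>\Gamma$ & $\kappa<\Gamma$\\
\hline
\end{tabular}
\end{center}
Each failure occurs on an explicit function and for an open set of initial
conditions. The condition $\alpha=\infty$ is equivalent to
$\int w\ln w=\infty$. Both sides of the second threshold occur among weights
for which $\int_q^1w\ln w$ grows like the iterated logarithm $\log^*(1/q)$.
Both sides of the third occur among weights of order $1/(q\ln^2q)$. The third
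threshold is reminiscent of Hajek's condition for simulated annealing
\cite{hajek}, but $\Gamma$ does not depend on the objective. It only restricts
where the flow can collapse: we also show that every weight leaves an open set
of trajectories trapped away from the global minimizers of some smooth
function.

Section~\ref{sec:flow} defines the flow for integrable weights.
Section~\ref{sec:tools} develops criteria for attraction and repulsion at zero
variance. Section~\ref{sec:main} proves the thresholds.

\paragraph*{\bf Notation.}
We write $\norm{x}$ for the Euclidean norm, $B(x,r)$ and $\overline B(x,r)$
for open and closed balls, $e_1,\dots,e_d$ for the standard basis, and
$x=(x',x_d)\in\R^{d-1}\times\R$. The parameter is
$\theta=(m,v)\in\Theta=\R^d\times(0,\infty)$, and $\sigma=\sqrt v$. The measure
$P_\theta=\mathcal N(m,vI_d)$ has density $p_\theta$. The standard normal
measure on $\R^d$ is $P_d$, with density $p_d$, and $\Phi$ is the distribution
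function of $P_1$. We always put $x=m+\sigma z$, and $\E$ is the expectation
over $z\sim P_d$. We set $\norm{\phi}_*=\E[\abs{\phi}(1+\norm{z}^2)]$. The
letters $c$ and $C$ denote positive constants that may change from line to
line.

\section{The ES-IGO-flow with Integrable Weights}\label{sec:flow}

We call $h:\R^d\to\R$ \emph{admissible} if it is continuous, tends to $+\infty$
at infinity, and all its level sets are Lebesgue null. Coercive polynomials
and convex functions with a unique minimizer are admissible. Only ranks enter
the flow, so every result for $h$ holds for $g\circ h$ with $g$ strictly
increasing. Throughout, we assume:\\
\asm{W1}: $w:(0,1]\to[0,\infty)$ is non-increasing, not a.e.\ constant, and
$\int_0^1w=1$;\\
\asm{W2}: $\alpha:=\frac1d\,\E[w(\Phi(z_1))(z_1^2-1)]\in(0,\infty]$.

Set $w(0)=w(0+)\leq\infty$. The \emph{rank} of $x$ is
$P_\theta[y:h(y)\leq h(x)]$, and $W=W_\theta(x)$ is the value of $w$ at this
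rank. The ES-IGO ODE of \cite{aah} is
\begin{equation}\label{eq:ode}
\dot m=\sigma\,\E[Wz]\ ,\qquad \dot v=\frac{2v}{d}\,D(\theta)\ ,\qquad
D(\theta)=\tfrac12\,\E\bigl[W(\norm{z}^2-d)\bigr]\enspace.
\end{equation}
Adding a constant to $w$ leaves \eqref{eq:ode} unchanged, and a positive factor
only rescales time. Hence \asm{W1} covers all weights of \cite{aah}.
Assumption \asm{W2} is their assumption (B2), with the value $\infty$ allowed.

The rank is uniformly distributed under $P_\theta$, so $Q_\theta=WP_\theta$ is
a probability measure. Let $\Omega(q)=\int_0^qw$, so that $G(s)=\Omega(e^{-s})$.
Since $w$ is non-increasing,
\begin{equation}\label{eq:bathtub}
Q_\theta(E)\leq\Omega(P_\theta(E))\quad\text{for all Borel sets $E$,}
\end{equation}
with equality for sublevel sets of $h$. Moreover $w(q)\leq1/q$, so $W\leq2$
wherever the rank is at least $1/2$. With
$\chi(s)=P_d[\norm{z}^2/2\leq s]$ we define
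\[
\Gamma=\int_0^\infty\bigl(\Omega(\chi(s))-\chi(s)\bigr)\rmd s\ \in(0,d/2)
\enspace.
\]
The case of equality in \eqref{eq:bathtub} gives $D(0,v)=-\Gamma$ for
$h(x)=\norm{x}^2$, in agreement with the introduction.

We have the equivalences
\[
\alpha=\infty\iff\int_0^\infty G=\int_0^1w(q)\ln\tfrac1q\,\rmd q=\infty
\iff\int_0^1w\ln w=\infty\enspace.
\]
The first follows from $\Phi^{-1}(q)^2\sim2\ln(1/q)$ as $q\to0$. The second
follows from $w\leq1/q$ and $w\ln(1/q)\leq q^{-1/2}\ln(1/q)+2w\ln^+w$. Thus
$\alpha=\infty$ means that $Q_\theta$ has infinite relative entropy with
respect to $P_\theta$. In \eqref{eq:indices} the limit over $N$ is
non-increasing. We have $\kappa\leq\beta$ because $G$ is non-increasing, and
$\alpha<\infty$ implies $\beta=\kappa=0$.

For a measurable $u:\R^d\to\R$ with null level sets, let
$W[u](z)=w(P_d[u\leq u(z)])$. Thus $W=W[h(m+\sigma\,\cdot)]$.

\begin{lemma}[Continuity]\label{lem:cont}
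\asm{i} If $u_n\to u$ a.e.\ and all these functions have null level sets, then
$W[u_n]\to W[u]$ a.e.\ and in $L^1(P_d)$. If $\alpha<\infty$, the convergence
also holds in $\norm{\cdot}_*$.\\
\asm{ii} If $\phi_n\geq0$ converges in $L^1(P_d)$ and
$\E[\phi_ne^{\norm{z}^2/4}]$ is bounded, then $\phi_n$ converges in
$\norm{\cdot}_*$.
\end{lemma}
\begin{proof}
The distribution function of $u$ is continuous, so those of $u_n$ converge to
it uniformly and the ranks converge a.e. The limiting rank is uniform, hence
a.s.\ a continuity point of $w$. This gives convergence a.e., and Scheff\'e's
lemma gives convergence in $L^1$. For convergence in $\norm{\cdot}_*$ it
suffices that the contribution of $\{\norm{z}^2/2>M\}$ tends to $0$ as
$M\to\infty$, uniformly in $n$. This is clear in \asm{ii}. In \asm{i} we use
$1-\chi(s)\leq2^{d/2}e^{-s/2}$, inequality \eqref{eq:bathtub} and the
concavity of $\Omega$. They give
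$\E[W[u_n];\norm{z}^2/2>s]\leq2^{d/2}G(s/2)$, and this bound is monotone and
integrable.
\qed\end{proof}

\begin{proposition}[Existence]\label{prop:exist}
For admissible $h$, the right-hand side of \eqref{eq:ode} is finite and
continuous on $\Theta$. Every initial condition has a solution, and every
solution extends to $[0,\infty)$ within $\Theta$.
\end{proposition}
\begin{proof}
Fix a sublevel set $K\subset B(0,R)$ of positive volume and put
$a=\norm{m}+R$. Outside $K$ we have $W\leq1/P_\theta(K)$, so there the density
of $Q_\theta$ is at most $\leb(K)^{-1}\exp((a^2-\norm{x-m}^2)/(2v))$. On $K$ we
have $\norm{x-m}\leq a$. Therefore
\[
\E\Bigl[W\exp\frac{\norm{x-m}^2-2a^2}{4v}\Bigr]
\leq1+\frac{(4\pi v)^{d/2}}{\leb(K)}\enspace.
\]
Lemma~\ref{lem:cont} now gives continuity, and Peano's theorem gives local
solutions. By Jensen's inequality,
$\E[W\norm{x-m}^2]\leq2a^2+Cv\ln(2+v)$. Hence $Y=2+\norm{m}^2+v$ satisfies
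$\dot Y\leq CY\ln Y$ and stays finite. Finally, $\dot v\geq-v$ keeps $v$
positive.
\qed\end{proof}

We do not need uniqueness, as all statements below hold for every solution. We
call $\bar x$ a \emph{collapse point} if some solution converges to
$(\bar x,0)$. We say that $\bar x$ \emph{attracts an open set} if all solutions
starting in some non-empty open subset of $\Theta$ do so.

\begin{remark}\label{rem:weights}
Bounded weights have $\alpha<\infty$. So do the logarithmic weight
$2\ln^+(1/(2q))$ underlying the CMA-ES and all integrable powers of $1/q$.

For heavier examples let $s=\ln(1/q)$ and $L(s)=s\cdot\ln s\cdot\ln\ln s\cdots$,
where only the factors exceeding $1$ are kept. Then $sL'(s)/L(s)\to1$, and
$L(e^s)=e^sL(s)$ for $s\geq1$. The latter identity gives
$\int_{\ln T}^T\rmd s/L(s)=1$ for $T\geq e$. If $w(q)\sim c/(qsL(s))$, then
$G\sim c/L$. Hence $\alpha=\infty$, $\beta=c$, $\kappa=0$ and
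$\int_q^1w\ln w\sim c\log^*(1/q)$. If $w(q)\sim c/(qs^2)$, then
$\beta=\infty$ and $\kappa=c$. Adding either tail to a bounded weight on a
short interval $(0,q_0)$ and renormalizing changes $\Gamma$ and $c$
arbitrarily little. Thus both sides of each threshold occur.
\end{remark}

\section{Attraction and Repulsion at the Boundary}\label{sec:tools}

In this section $h$ is admissible. As in \cite{aah}, a point
$(x^*,0)\in\partial\Theta$ is \emph{stable} if solutions that start in $\Theta$
close enough to it remain in any prescribed neighborhood. It is \emph{locally}
(\emph{globally}) \emph{asymptotically stable} if in addition all nearby (all)
solutions in $\Theta$ converge to it.

Our first criterion is a version of the extended Lyapunov method of
\cite{aah}. We use $V=\norm{m}^2+2dv$, which differs from their function by
the factor $2$. By \eqref{eq:ode},
\[
\dot V=2\,\E[W\psi]\ ,\qquad\psi=x\cdot(x-m)-dv\enspace.
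\]
Since $\psi p_\theta=-v\,\nabla\cdot(xp_\theta)$, every convex body $K$ with
$0$ in its interior and outer normal $\nu$ satisfies
\begin{equation}\label{eq:div}
\int_K\psi\,\rmd P_\theta=-v\int_{\partial K}(x\cdot\nu)\,p_\theta\,\rmd S<0
\enspace.
\end{equation}
We apply this to the \emph{layers} $K_\tau=\{W>\tau\}$, using
$W=\int_0^\infty\mathbf1_{K_\tau}\rmd\tau$. The probability
$q_\tau=P_\theta(K_\tau)=\leb[w>\tau]$ does not depend on $\theta$. By \asm{W1}
it lies in $(0,1)$ for a set of $\tau$ of positive measure. For these $\tau$,
the layer agrees a.e.\ with a set $\{h\leq\ell\}$ with $\ell>\min h$.

\begin{lemma}[Stability]\label{lem:stab}
\asm{i} In any dimension $d\geq1$, if $h$ has convex sublevel sets and is
minimal at $0$, then $\dot V<0$ on $\Theta$.\\
\asm{ii} Let $0<R\leq\infty$. Suppose that $\dot V<0$ on $\Theta\cap\{V<R\}$,
and that $D>0$ near every point $(m,0)$ with $0<\norm{m}^2<R$. Then $(0,0)$ is
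stable and attracts all solutions starting in $\{V<R\}$.
\end{lemma}
\begin{proof}
\asm{i} Layers with $q_\tau\in\{0,1\}$ contribute $0$ to $\E[W\psi]$. The others
contribute a negative amount by \eqref{eq:div}.

\asm{ii} The function $V$ decreases to a limit $V_\infty$, which gives
stability and boundedness. Suppose the solution has an accumulation point in
$\Theta$. Near this point the speed is bounded and $\dot V\leq-c$, so $V$ loses
a fixed amount infinitely often. This is impossible. Hence $v\to0$ and
$\norm{m}^2\to V_\infty$. If $V_\infty>0$, then $v$ is eventually increasing, a
contradiction.
\qed\end{proof}

The next lemma drives the positive half of all three thresholds. Selection
near the mean lowers $D$ by at most $\Gamma$, while better points at a distance
raise it. Define
\[
\ell(m,r)=\min_{\overline B(m,r)}h\ ,\quad
\Pi(\theta,s)=P_\theta\bigl[h<\ell(m,\sqrt{2sv})\bigr]\ ,\quad
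\gamma_M=\int_M^\infty(1-\chi)\enspace.
\]
Note that $\gamma_M\to0$ as $M\to\infty$.

\begin{lemma}[Repulsion]\label{lem:rep}
For all $\theta\in\Theta$ and $M\geq0$,
\begin{equation}\label{eq:rep}
D(\theta)\geq-\Gamma-\gamma_M+\int_M^\infty\Omega(\Pi(\theta,s))\,\rmd s
\enspace.
\end{equation}
In particular $D\geq-\Gamma$. If $\limsup_{v\to0}\inf_{m\in U}D(m,v)>0$ for a
neighborhood $U$ of $\bar x$, then $\bar x$ is not a collapse point.
\end{lemma}
\begin{proof}
We have
$D=\int_0^\infty\bigl(Q_\theta[\norm{z}^2/2>s]-(1-\chi(s))\bigr)\rmd s$. By
\eqref{eq:bathtub}, $Q_\theta[\norm{z}^2/2>s]\geq1-\Omega(\chi(s))$. The event
$\{\norm{z}^2/2>s\}$ also contains the sublevel set that defines $\Pi$, so its
$Q_\theta$-probability is at least $\Omega(\Pi(\theta,s))$. Using the first
bound for $s\leq M$ and the second for $s>M$ gives \eqref{eq:rep}.

Suppose a solution converges to $(\bar x,0)$, with $m(t)\in U$ for $t\geq t_0$.
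Choose $\bar v<v(t_0)$ such that $D(\cdot,\bar v)>0$ on $U$. At the first time
after $t_0$ at which $v=\bar v$ we have $\dot v\leq0$, a contradiction.
\qed\end{proof}

For the counterexamples we use two elementary facts. First, let
$y=\mu+z_i$. Then $\E[y\mid\abs{y}]=y\tanh(\mu y)$. So if $\norm{\phi}_*<\infty$
and $\phi$ depends on $z_i$ only through $\abs{y}$, then
\begin{equation}\label{eq:tanh}
\E[\phi z_i]=\E\bigl[\phi\,(y\tanh(\mu y)-\mu)\bigr]\enspace.
\end{equation}
For $\abs{\mu}\leq1$ the factor in parentheses is at most
$3\abs{\mu}(1+\norm{z}^2)$ in absolute value. The second fact controls tails
when $w$ is unbounded.

\begin{lemma}[Tails]\label{lem:tail}
Let $A$ be an invertible matrix of operator norm at most $1/2$. Let
$\omega\geq0$ be measurable with $\omega(Ay)\geq\omega(y)$ for all $y$. Then,
for $\norm{\xi}\leq1$,
\[
\E\bigl[\omega(\xi+z)e^{\norm{z}^2/4}\bigr]
\leq e^{9/4}\abs{\det A}^{-1}\,\E[\omega(\xi+z)]\enspace.
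\]
\end{lemma}
\begin{proof}
A change of variables gives
$\E[\omega(\xi+z)]\geq\abs{\det A}\int\omega(y)p_d(Ay-\xi)\,\rmd y$. For
$y=\xi+z$ we have $\norm{Ay-\xi}^2\leq(\norm{z}+3)^2/4\leq(\norm{z}^2+9)/2$.
Hence $p_d(Ay-\xi)\geq e^{-9/4}e^{\norm{z}^2/4}p_d(z)$.
\qed\end{proof}

From now on $\xi=m/\sigma$, and $S_\xi=W[\norm{\xi+\cdot}]$ is the weight that
the sphere function would produce. By Lemma~\ref{lem:cont} and
Lemma~\ref{lem:tail} with $A=I/2$, the map $\xi\mapsto S_\xi$ is continuous in
$\norm{\cdot}_*$ on $\overline B(0,1)$. The following lemma shows that the
constant $\Gamma$ in Lemma~\ref{lem:rep} is the right one.

\begin{lemma}[Attraction]\label{lem:trap}
For every $\Gamma'\in(0,\Gamma)$ there is $\eta>0$, independent of $h$, with the
following property. Suppose that for some $\sigma_0>0$ and all
$\norm{m}\leq\sigma\leq\sigma_0$ we can write $W=W_1+W_2$ with $W_1,W_2\geq0$
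and
\[
\norm{W_1-S_\xi}_*\leq\eta\ ,\qquad\tfrac12\,\E[W_2\norm{z}^2]\leq\Gamma'
\enspace.
\]
Then $0$ attracts an open set.
\end{lemma}
\begin{proof}
Put $c=(\Gamma-\Gamma')/3$. By rotational symmetry, \eqref{eq:tanh} and
dominated convergence, as $\xi\to0$,
\[
\norm{\xi}^{-2}\,\xi\cdot\E[S_\xi z]\to\E[S_0(z_1^2-1)]=-2\Gamma/d\enspace.
\]
Fix $\rho\in(0,1]$ such that $\xi\cdot\E[S_\xi z]\leq-3\Gamma\rho^2/(2d)$ for
$\norm{\xi}=\rho$, and $\frac12\E[S_\xi(\norm{z}^2-d)]\leq-\Gamma+c$ for
$\norm{\xi}\leq\rho$. Let $\eta\leq2c$. For $\norm{\xi}\leq\rho$ and
$\sigma\leq\sigma_0$ we get $D\leq-\Gamma+c+\eta/2+\Gamma'\leq-c$.

Next, $\E[W_2]=\E[S_\xi-W_1]\leq\eta$, so
$\norm{\E[W_2z]}\leq\sqrt{2\Gamma\eta}$ by the Cauchy--Schwarz inequality. We
have $\dot\xi=\E[Wz]-\xi D/d$ and $D\geq-\Gamma$. On $\norm{\xi}=\rho$ this
gives
\[
\xi\cdot\dot\xi\leq-\Gamma\rho^2/(2d)+\rho\bigl(\eta+\sqrt{2\Gamma\eta}\bigr)
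\enspace,
\]
which is negative for small $\eta$. Thus no solution leaves the open set
$\{\norm{m}<\rho\sigma,\ \sigma<\sigma_0\}$, and in this set
$\dot v\leq-2cv/d$.
\qed\end{proof}

\section{Thresholds for the Convergence of the ES-IGO-flow}\label{sec:main}

In all statements of this section, $d\geq2$ and \asm{W1} and \asm{W2} hold. We
begin with the extension of Theorem~1 of \cite{aah} from quadratic to convex
functions.

\begin{theorem}\label{thm:convex}
\asm{a} Suppose $\alpha=\infty$. Let $h$ be admissible, with convex sublevel
sets and a unique minimizer $x^*$. Then $(x^*,0)$ is globally asymptotically
stable.\\
\asm{b} Suppose $\alpha<\infty$. Let $h(x)=\norm{x'}+\epsilon\abs{x_d}$, where
$\epsilon>0$ is small enough in terms of $w$ and $d$. Then every solution with
$m_d(0)\neq0$ converges to a point $(\bar x,0)$ with $\bar x\neq0$.
\end{theorem}
\begin{proof}
\asm{a} Let $x^*=0$ and $a>0$. By Lemma~\ref{lem:stab} it suffices to show that
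$D(m,v)\to\infty$ as $v\to0$, uniformly for $a/2\leq\norm{m}\leq2a$. Choose
$\delta\in(0,a)$ such that $h$ is smaller on $B(0,\delta)$ than anywhere on the
annulus $\{a/4\leq\norm{x}\leq3a\}$. Let $\sigma\leq1$ and
$r=\sqrt{2sv}\leq a/4$, and let $y$ minimize $h$ on $\overline B(m,r)$. Then
$y$ lies in the annulus. The convex set $\{h\leq h(y)\}$ contains $y$ and
$B(0,\delta)$, hence the ball $B((1-\sigma)y,\sigma\delta)$. In the variable
$z$ this ball has radius $\delta$ and lies in $\{\norm{z}\leq\sqrt{2s}+4a\}$.
Level sets are null, so $\Pi(\theta,s)\geq e^{-2s-C}$ with $C$ independent of
$\theta$ and $s$. By \eqref{eq:rep},
\[
D(\theta)\geq-\Gamma-\gamma_0+\int_0^{a^2/(32v)}G(2s+C)\,\rmd s\ \to\ \infty
\enspace.
\]

\asm{b} We show that $m'$ and $\sigma$ decay at an exponential rate that $m_d$
cannot match. Put $\rho=\norm{m'}/\sigma$ and $\mu=m_d/\sigma$. For given
$\theta$, rotate the first $d-1$ coordinates so that $m'=\rho\sigma e_1$. Let
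$u_\rho(z)=\norm{\rho e_1+z'}-\rho$ and $u_\infty(z)=z_1$, and let
$W^\rho=W[u_\rho]$. The function $u_\rho(z)$ is continuous in
$\rho\in[0,\infty]$. By Lemma~\ref{lem:cont}\asm{i}, so is $W^\rho$ in
$\norm{\cdot}_*$. We have $W=W[u_\rho+\epsilon(\abs{\mu+z_d}-\abs{\mu})]$, and
the added term is bounded by $\epsilon\abs{z_d}$. The same lemma and the
compactness of $[0,\infty]$ therefore give
\[
\eta:=\sup_{\theta\in\Theta}\norm{W-W^\rho}_*\to0\quad\text{as }\epsilon\to0
\enspace.
\]
All constants below are independent of $\epsilon$, once $\epsilon$ is small.

Let $a(\rho)=\E[W^\rho z_1]$ and $b(\rho)=\E[W^\rho(\norm{z}^2-d)]$. These
functions are continuous on $[0,\infty]$, with $a(\infty)<0$ and
$b(\infty)=d\alpha>0$. Since $W^\rho$ does not depend on $z_d$,
Lemma~\ref{lem:stab}\asm{i} for the Euclidean norm on $\R^{d-1}$ gives
$\rho a(\rho)+b(\rho)<0$ for finite $\rho$. By compactness,
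$\rho a(\rho)+b(\rho)\leq-2c(1+\rho)$. Put
$Y=(\norm{m'}^2+2dv)^{1/2}=\sigma(\rho^2+2d)^{1/2}$. For small $\epsilon$,
\[
Y\dot Y=v\,\E\bigl[W(\rho z_1+\norm{z}^2-d)\bigr]\leq-cv(1+\rho)\enspace.
\]
For $\rho>0$ we have $\dot\rho=\E[Wz_1]-\rho D/d$. Since $b(\infty)>0$, there
is $\rho_1$ such that $\dot\rho\leq-1$ whenever $\rho\geq\rho_1$. So every
solution eventually satisfies $\rho\leq\rho_1$, and then $\dot Y\leq-c_1Y$ with
$c_1=c/(\rho_1^2+2d)$. Thus $\norm{m'}$ and $\sigma$ are $O(e^{-c_1t})$.

Finally, $\dot m_d=\sigma\E[(W-W^\rho)z_d]$, and $W-W^\rho$ depends on $z_d$
only through $\abs{\mu+z_d}$. Using \eqref{eq:tanh} when $\abs{\mu}\leq1$, we
get
\[
\abs{\dot m_d}\leq3\eta\min(\sigma,\abs{m_d})\enspace.
\]
The bound by $\sigma$ shows that $m_d(t)=\bar x_d+O(e^{-c_1t})$ for some
$\bar x_d$. The bound by $\abs{m_d}$ shows that
$\abs{m_d(t)}\geq\abs{m_d(0)}e^{-3\eta t}$. Once $3\eta<c_1$, the two estimates
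force $\bar x_d\neq0$.
\qed\end{proof}

So either the flow solves every convex problem with a unique minimizer from
every initial condition, or it fails on a norm from almost every initial
condition. No finite value of $\alpha$ is large enough.

We turn to the statement of \cite{aah} that collapse points are critical, and
ask when ``critical'' can be improved to ``locally minimal''. Recall that a
function is semi-algebraic if its graph is a finite Boolean combination of
sets given by polynomial inequalities. We use the \L{}ojasiewicz inequality
\cite[Cor.~2.6.7]{bcr}: if $f_1$ and $f_2$ are continuous semi-algebraic
functions on a compact semi-algebraic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$,
then $\abs{f_2}^j\leq C\abs{f_1}$ for some $C$ and some integer $j\geq1$.

\begin{theorem}\label{thm:poly}
\asm{a} Suppose $\beta>\Gamma$, and let $h$ be admissible and semi-algebraic.
Then every collapse point lies in the closure of the set of local minimizers.
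In particular, it is a local minimizer if these are finite in number.\\
\asm{b} Suppose $\beta<\Gamma$. Then there are integers $n>k\geq1$ such that,
on the admissible polynomial
\[
h(x)=\norm{x'}^2\norm{x}^{2k}+\frac{x_d^{2n+2}}{2n+2}-\frac{x_d^{2n+1}}{2n+1}
\enspace,
\]
the point $0$ attracts an open set, although the only local minimizer is $e_d$.
\end{theorem}
\begin{proof}
\asm{a} Suppose $\overline B(\bar x,4r_0)$ contains no local minimizer, and put
$U=\overline B(\bar x,r_0)$. Choose $\delta\in(0,1)$ and $M\geq1$ such that
$\beta/\lambda>\Gamma+\gamma_M$, where $\lambda=(1+2\delta)^2$. The function
$\ell(m,r)-\ell(m,(1+\delta)r)$ is continuous and semi-algebraic on
$U\times[0,r_0]$. It is positive for $r>0$, since otherwise a minimizer of $h$
on $\overline B(m,r)$ would be a local minimizer. By the \L{}ojasiewicz
inequality it is at least $cr^j$. The same inequality, applied to
$\norm{x-y}$ and $h(x)-h(y)$, shows that $h$ is H\"older continuous on
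$\overline B(\bar x,4r_0)$.

Hence there are $J\geq1$ and $r_1\in(0,r_0]$ with the following property. For
$m\in U$ and $0<r\leq r_1$, the ball of radius $r^J$ around a minimizer of $h$
on $\overline B(m,(1+\delta)r)$ lies in both $\{h<\ell(m,r)\}$ and
$B(m,(1+2\delta)r)$. Put $T=r_1^2/(2v)$. For $M\leq s\leq T$, the radius
$r=\sqrt{2sv}$ lies in $[\sigma,r_1]$. So for small $v$,
\[
\Pi(\theta,s)\geq c\,(r^J/\sigma)^de^{-\lambda s}\geq T^{-Jd}e^{-\lambda s}
\enspace.
\]
By \eqref{eq:rep}, for small $v$,
\[
\inf_{m\in U}D(m,v)\geq-\Gamma-\gamma_M
+\frac1\lambda\int_{(Jd+1)\ln T}^{T}G(s)\,\rmd s\enspace.
\]
The upper limit of the right-hand side as $v\to0$ is at least
$-\Gamma-\gamma_M+\beta/\lambda>0$. By Lemma~\ref{lem:rep}, $\bar x$ is not a
collapse point.

\asm{b} The polynomial is coercive. Its gradient in $x'$ vanishes only for
$x'=0$, and its derivative along that axis is $x_d^{2n}(x_d-1)$. So $e_d$ is
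the only local minimizer. Fix $\Gamma'\in(\beta,\Gamma)$ and
$\lambda\in(\beta/\Gamma',1)$, and take $\eta$ from Lemma~\ref{lem:trap}. We
choose $k$, then $n$, then $\sigma_0$. Throughout, $\norm{\xi}\leq1$.

Let $u_k(y)=\norm{y'}^2\norm{y}^{2k}$ and $S^k_\xi=W[u_k(\xi+\cdot)]$. As
$k\to\infty$, $u_k(y)^{1/(2k+2)}\to\norm{y}$ locally uniformly on
$\{y'\neq0\}$. Lemma~\ref{lem:tail} applies to $S^k_\xi$ with $A=I/2$ for every
$k$. By Lemma~\ref{lem:cont} and compactness, we can fix $k$ with
$\sup_\xi\norm{S^k_\xi-S_\xi}_*\leq\eta/2$. Put $a=n-k+1/2$ and $N=(a-2)/3$.
Fix $n\geq k+2$ so large that
\begin{equation}\label{eq:n}
\limsup_{T\to\infty}\int_{N\ln T}^TG(s)\,\rmd s<\lambda\Gamma'\enspace.
\end{equation}
Let $h_+=\max(h,0)$, let $W_1=w(P_\theta[h\leq h_+(x)])$, and let $W_2=W-W_1$.
Then $0\leq W_2\leq W\mathbf1_{\{h<0\}}$.

We first bound $W_2$. The set $\{h<0\}$ lies in the cusp
$\{0<x_d<2,\ \norm{x'}\leq x_d^a\}$. In the variable $y=x/\sigma=\xi+z$, its
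points satisfy $\norm{y'}\leq\sigma^{a-1}y_d^a$. Integrating over $y'$ first,
we get for small $\sigma$ and all $s\geq0$
\begin{align*}
P_\theta[h<0,\ \norm{z}^2/2\geq s]
&\leq e^{-\lambda s}\,\E\bigl[e^{\lambda\norm{z}^2/2};h<0\bigr]\\
&\leq C\sigma^{(a-1)(d-1)}e^{-\lambda s}\leq\sigma^{a-2}e^{-\lambda s}\enspace.
\end{align*}
This probability vanishes for $s>C/v$, because the cusp is bounded. Put
$T=\sigma^{-3}$, so that $\sigma^{a-2}=e^{-N\ln T}$. By \eqref{eq:bathtub} and
\eqref{eq:n}, for small $\sigma$,
\[
\tfrac12\,\E[W_2\norm{z}^2]\leq\int_0^{C/v}G(N\ln T+\lambda s)\,\rmd s
\leq\frac1\lambda\int_{N\ln T}^TG(s)\,\rmd s\leq\Gamma'\enspace.
\]
Also $\E[W_2]\leq\Omega(\sigma^{a-2})\to0$.

Now let $\sigma\to0$ and $\xi\to\bar\xi$. Then
$\sigma^{-2k-2}h(\sigma(\xi+z))\to u_k(\bar\xi+z)$. So $W$, and hence $W_1$,
tends to $S^k_{\bar\xi}$ in $L^1$. The map $Ax=(2^{-a}x',x_d/2)$ satisfies
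$h(Ax)\leq2^{-2n-1}h(x)$, because $2a+2k=2n+1$. Hence $h_+(Ax)\leq h_+(x)$, and
Lemma~\ref{lem:tail} applies to $W_1$ with a bound independent of $\sigma$.
The convergence therefore holds in $\norm{\cdot}_*$. By compactness,
$\sup_\xi\norm{W_1-S_\xi}_*\leq\eta$ for small $\sigma$, and
Lemma~\ref{lem:trap} applies.
\qed\end{proof}

The proof explains the two limits of integration in $\beta$. A cusp of better
points has probability polynomial in $\sigma$, which gives the lower limit. It
extends over a fixed distance, which gives the upper limit. By
Remark~\ref{rem:weights}, some weights satisfy
Theorem~\ref{thm:convex}\asm{a} and still stall at the saddle point of
Theorem~\ref{thm:poly}\asm{b}. With heavier weights the flow also rejects
local minimizers that are not global.

\begin{theorem}\label{thm:global}
\asm{a} Suppose $\kappa>\Gamma$. Then, for every admissible $h$, every collapse
point is a global minimizer.\\
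\asm{b} Suppose $\kappa<\Gamma$. Let
$h(x)=\norm{x}^2(\norm{x-e_d}^2-\delta^2)$ with $\delta>0$ small enough. Then
the non-global local minimizer $0$ attracts an open set.
\end{theorem}
\begin{proof}
\asm{a} Let $\min h<\ell_0<h(\bar x)$. The set $E=\{h<\ell_0\}$ is open and
non-empty, and its distance $R$ from $\bar x$ is positive. Choose
$\delta\in(0,1)$ and $M$ such that $\lambda\kappa>\Gamma+\gamma_M$, where
$\lambda=(1-\delta)^2/(1+2\delta)^2$. Put $U=B(\bar x,\delta R)$ and
$T=(1+2\delta)^2R^2/(2v)$. The set $E$ contains a ball inside
$B(\bar x,(1+\delta)R)$. So for $m\in U$ and small $v$ we have
$P_\theta(E)\geq cv^{-d/2}e^{-T}\geq e^{-T}$. For $s\leq\lambda T$ the ball
$\overline B(m,\sqrt{2sv})$ misses $E$, so $\Pi(\theta,s)\geq e^{-T}$. By
\eqref{eq:rep},
\[
\inf_{m\in U}D(m,v)\geq-\Gamma-\gamma_M+(\lambda T-M)\,G(T)\enspace.
\]
The upper limit as $v\to0$ is positive, and Lemma~\ref{lem:rep} applies.

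\asm{b} Fix $\Gamma'\in(\kappa,\Gamma)$. Let $\delta<1/4$ satisfy
$\kappa(1+3\delta)^2/(1-4\delta)^2<\Gamma'$. Put
$W_1=W\mathbf1_{\{\norm{x}<1/2\}}$ and $W_2=W-W_1$. Let $\sigma\to0$ with
$\norm{\xi}\leq1$. Then $\sigma^{-2}h(\sigma y)\to(1-\delta^2)\norm{y}^2$
locally uniformly, and $\E[W_2]\to0$ by \eqref{eq:bathtub}. For $\norm{x}<1/2$
we have $h(x/8)\leq\norm{x}^2/8\leq h(x)$, so Lemma~\ref{lem:tail} applies to
$W_1$ with $A=I/8$. By Lemma~\ref{lem:cont} and compactness,
$\sup_\xi\norm{W_1-S_\xi}_*\to0$.

If $\norm{x}\geq1/2$ and $x\notin B(e_d,2\delta)$, then $h(x)\geq3\delta^2/4$.
For small $\sigma$ such points have rank at least $1/2$, so they contribute
$o(1)$ to $\E[W_2\norm{z}^2]$. For small $\sigma$, the ball $B(e_d,2\delta)$
lies in $\{1-3\delta\leq\norm{x-m}\leq1+3\delta\}$ and has probability at most
$\exp(-(1-4\delta)^2/(2v))$. By \eqref{eq:bathtub},
\[
\tfrac12\,\E[W_2\norm{z}^2]\leq\frac{(1+3\delta)^2}{2v}\,
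G\Bigl(\frac{(1-4\delta)^2}{2v}\Bigr)+o(1)\leq\Gamma'
\]
for small $\sigma$. Lemma~\ref{lem:trap} completes the proof.
\qed\end{proof}

Parts \asm{a} of the last two theorems would be of little use if heavy weights
prevented convergence altogether. The next proposition shows that the local
convergence of \cite{aah} survives at the points where it is wanted.

\begin{proposition}\label{prop:local}
Let $h$ be admissible and $\mathcal C^2$ near a local minimizer $x^*$ with
positive definite Hessian. If $\kappa=0$, or if $x^*$ is the unique global
minimizer, then $(x^*,0)$ is locally asymptotically stable.
\end{proposition}
\begin{proof}
Let $x^*=0$, and choose $B_0=\overline B(0,r_0)$ on which
$cI\leq\nabla^2h\leq CI$. We check the hypotheses of
Lemma~\ref{lem:stab}\asm{ii} for small $R$. Let $\theta\to(\bar m,0)$ with
$0<\norm{\bar m}<r_0$. Then
$(h(m+\sigma z)-h(m))/\sigma\to\nabla h(\bar m)\cdot z$, with
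$\nabla h(\bar m)\neq0$. Lemma~\ref{lem:cont} and Fatou's lemma give
$\liminf D\geq d\alpha/2>0$.

It remains to show $\E[W\psi]<0$ for $\theta$ near $(0,0)$. Each set
$K=K_\tau\cap B_0$ is null or agrees a.e.\ with a convex body having $0$ in its
interior. So it contributes at most $0$ by \eqref{eq:div}. There is $q>0$ such
that $q_\tau\in[2q,1-q]$ on a set of $\tau$ of positive measure. For these
$\tau$ and $\theta$ near $(0,0)$ we have $P_\theta(K)\in[q,1-q]$. Hence $K$
contains a point of norm at least $c\sigma$. By the Hessian bounds it then
contains a ball $B(0,c\sigma)$, so that $x\cdot\nu\geq c\sigma$ on
$\partial K$. The Gaussian isoperimetric inequality \cite{borell} states that
$\int_{\partial K}p_\theta\,\rmd S\geq p_1(\Phi^{-1}(P_\theta(K)))/\sigma$.
With \eqref{eq:div} we obtain $\E[W\psi;B_0]\leq-cv$.

The contribution from outside $B_0$ is $o(v)$. If $0$ is the unique global
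minimizer, then $W\leq2$ there for $\theta$ near $(0,0)$, and the contribution
is exponentially small in $1/v$. In general the same holds outside a large
fixed ball, by coercivity. The remaining bounded region contributes at most
$C\,\Omega(P_\theta(B_0^c))\leq CG(c/v)$, which is $o(v)$ when $\kappa=0$.
\qed\end{proof}

For $\kappa>\Gamma$, a unique nondegenerate global minimizer is therefore
locally asymptotically stable and is the only collapse point. One might hope
that still heavier weights give convergence to it from almost every initial
condition. Our last result rules this out.

\begin{theorem}\label{thm:needle}
For every $w$ there is $\delta\in(0,1/4)$ with the following property. Let $h$
be admissible, with $h(x)\leq\norm{x}^2$ everywhere and equality outside
$B=B(e_d,\delta)$. Then every solution with $\norm{m(0)}<1/4$ and $v(0)<1$
satisfies $\norm{m(t)}\leq3/8$ for all $t\geq0$.
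\end{theorem}
\begin{proof}
Let $\norm{m}\leq1/2$. On $B$ we have $1/4\leq\norm{x-m}\leq2$, so
$P_\theta(B)\leq C\delta^d$ uniformly in $v$. Put
$\omega(x)=w(P_\theta[y:h(y)\leq\norm{x}^2])$. This is a non-increasing
function of $\norm{x}$. It satisfies $\omega\leq S_\xi$ and $\omega\leq W$, and
it equals $W$ outside $B$. Hence
\[
b:=\E[S_\xi-\omega]=\E[W-\omega]\leq\Omega(C\delta^d)\enspace,
\]
which tends to $0$ with $\delta$, uniformly in $\theta$ and $h$. Moreover,
\begin{equation}\label{eq:needle-v}
b/16-dv\ \leq\ d\,\dot v\ \leq\ v\,\E[S_\xi(\norm{z}^2-d)]+4b\enspace.
\end{equation}
Fix $v_2\geq1$ so large that $\E[S_\xi(\norm{z}^2-d)]\leq-\Gamma$ for
$\norm{\xi}\leq1/(2\sqrt{v_2})$. For small $\delta$ we have $\dot v<0$ at
$v=v_2$. So $v<v_2$ as long as $\norm{m}\leq1/2$.

Now let $1/4\leq\norm{m}\leq1/2$ and $v\leq v_2$. Put
$\zeta=z\cdot m/\norm{m}$, and let $\clip\zeta$ be its projection onto
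$[-1,1]$. The reflection $\zeta\mapsto-\zeta$ moves every $x$ with $\zeta>0$
closer to the origin. Therefore
\[
\E[\omega\zeta]\leq\E[\omega\clip\zeta]\leq\E[S_\xi\clip\zeta]+b\enspace.
\]
The last expectation depends only on $\norm{\xi}\geq1/(4\sqrt{v_2})$. It is
negative, by the same reflection applied to the layers of $S_\xi$. By
Lemma~\ref{lem:cont} it is continuous and tends to
$\E[w(\Phi(\zeta))\clip\zeta]<0$ as $\norm{\xi}\to\infty$. So it is at most
$-2c_0$ for some $c_0>0$. For small $\delta$ we have $b\leq c_0$, and then
\begin{equation}\label{eq:needle-m}
\tfrac{\rmd}{\rmd t}\norm{m}\leq-c_0\sigma+2b\enspace.
\end{equation}

Fix $v_1>0$ with $32dv_1\leq1/8$ and $32d\sqrt{v_1}\leq c_0$. Take $\delta$ so
small that always $2b\leq c_0\sqrt{v_1}$. For $v\geq v_1$, the derivative in
\eqref{eq:needle-m} is non-positive. For $v\leq v_1$, \eqref{eq:needle-v} and
\eqref{eq:needle-m} give
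$\frac{\rmd}{\rmd t}(\norm{m}-32dv)\leq-c_0\sigma+32dv\leq0$. Thus
$\norm{m}-32d\min(v,v_1)$ does not increase while
$1/4\leq\norm{m}\leq1/2$. It is at most $1/4$ whenever $\norm{m}=1/4$. Hence
$\norm{m}\leq1/4+1/8$ at all times.
\qed\end{proof}

The theorem applies, for example, to the $\mathcal C^\infty$ function obtained
from $\norm{x}^2$ by subtracting
$4\exp(1-1/(1-\norm{x-e_d}^2/\delta^2))$ on $B$. All its global minimizers lie
in $B$. If $\kappa>\Gamma$, the trapped solutions neither collapse onto a point
nor approach a global minimizer.

\section{Conclusion}

For admissible objectives in dimension $d\geq2$, the weight given to the very
best quantiles decides how far the results of \cite{aah} extend. Among weights
satisfying \asm{W1} and \asm{W2}, global convergence on all convex functions
with a unique minimizer holds exactly when the constant $\alpha$ of \cite{aah}
is infinite. The indices $\beta$ and $\kappa$, each compared with the same
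constant $\Gamma$, decide whether collapse points must be local minimizers on
polynomials that have finitely many, and whether they must be global
minimizers in general. We have not settled the cases $\beta=\Gamma$ and
$\kappa=\Gamma$.

Parts \asm{a} of Theorems~\ref{thm:convex}--\ref{thm:global} concern the
infinite-population model only. They rely on quantiles that are far too small
for a population of fixed size to sample. The ODE of an ES with a fixed finite
population has a polynomial weight function \cite[Remark~2]{aah}. If that
weight satisfies our assumptions, it lies on the negative side of all three
thresholds. How fast a population must grow for a stochastic algorithm to
inherit the positive results remains open.

\end{document}
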